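# LIPSCHITZ QUOTIENTS OF REFLEXIVE SPACES ARE REFLEXIVE: THE RANGE SPACE OF A METRICALLY REGULAR CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a Lipschitz equation, posed on a closed subset of a Banach space $X$ and taking values in a Banach space $V$, is metrically regular at one point. We prove that $V$ is reflexive if $X$ is reflexive, and that $V^{**}$ is separable if $X^{**}$ is separable. If $X$ is separable and $X^{**}$ is not, every separable $V$ occurs. The reflexivity theorem extends to inequalities in order continuous Banach lattices. If a metrically regular Lipschitz mapping from an open subset of an Asplund space into $c_0$ or $\ell^p$, $1<p<\infty$, is locally interval-Lipschitz, then a linear surjection exists with almost the same constants.

**KEY WORDS AND PHRASES.** Metric Regularity, Lipschitz Quotient, Reflexivity, Interval-Lipschitz Mapping, Metric Tree.

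**2020 AMS SUBJECT CLASSIFICATION CODE.** Primary: 46B80. Secondary: 46B10, 49J52, 90C48.

## 1. INTRODUCTION.

This paper asks which Banach spaces can be the range of a nonsmooth constraint that is stable under perturbation of its right-hand side.

Reiland [1] introduced interval-Lipschitz mappings and used them to obtain Kuhn-Tucker conditions for constraints $x\in A$, $g(x)\in K$. Here $A$ lies in a Banach space $X$ and $K$ lies in an ordered space $V$. He emphasized equations with infinite-dimensional $V$. Multiplier rules of this kind need a constraint qualification, and the basic one in present-day nonsmooth analysis is metric regularity; see Ioffe [2].

For a smooth equation on all of $X$, metric regularity means that the derivative is onto. Then $V$ is a linear quotient of $X$, so that, for example, no smooth equation from $L^2$ to $L^1$ is metrically regular. We ask whether such restrictions survive when $g$ is only Lipschitz and $A$ is an arbitrary closed set.

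Banach space theory knows the global form of this question as the problem of Lipschitz quotients, which were introduced by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. Differentiation does not settle it, since a Lipschitz quotient mapping can have zero Gateaux derivative at a point [3]. Some linear restrictions do fail. Every separable Banach space is a Lipschitz quotient of every separable space containing $\ell^1$ [4], although $\ell^1$ is not a linear quotient of $C[0,1]$. A recent preprint [5] gives separable spaces that are bi-Lipschitz equivalent but not isomorphic.

The closest positive results known to us are these. Reflexivity passes to spaces that embed bi-Lipschitzly in a reflexive space (Heinrich and Mankiewicz [6]). For Lipschitz quotient mappings defined on the whole space, superreflexivity and the Asplund property are preserved [3]. Between separable spaces, so is the existence of a norm with Rolewicz's property $(\beta)$ [7], which is strictly stronger than reflexivity. The results on superreflexivity and $(\beta)$ hold even for uniform quotients, whereas uniform homeomorphisms can destroy reflexivity (Ribe [8]). We know of no earlier proof that Lipschitz quotients preserve reflexivity, even when $A=X$.

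Section 2 gives the definition and examples, and Section 3 develops a substitute for the derivative. The main results are in Section 4. Theorems 1 and 2 show that reflexivity and separability of the bidual pass from $X$ to the range of a metrically regular Lipschitz equation, for any closed $A$. Theorem 3 shows that, among separable $X$, the hypothesis of Theorem 2 is exact. As a consequence, one countable metric tree characterizes the spaces $X$ for which both $X$ and $X^*$ are Asplund. Section 5 uses Reiland's order condition to construct linear surjections onto certain classical lattices.

## 2. METRICALLY REGULAR CONSTRAINTS.

Throughout, $X$ and $V$ are real Banach spaces, regarded as subspaces of their biduals, and $B_X$ is the closed unit ball of $X$. Let $A\subseteq X$ be closed, let $K\subseteq V$ be a closed convex cone, and let $g:A\to V$. Put
$$S(v)=\{x\in A: g(x)\in v+K\}.$$
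We speak of an *equation* when $K=\{0\}$.

**DEFINITION 1.** The triple $(A,g,K)$ is a *metrically regular Lipschitz system* at $\bar x\in S(0)$ if there are $b,L,\kappa_0>0$ such that $g$ is $L$-Lipschitz on $A\cap(\bar x+bB_X)$ and
$$\operatorname{dist}(x,S(v))\le\kappa_0\operatorname{dist}(g(x),v+K)$$
whenever $x\in A\cap(\bar x+bB_X)$ and $\|v\|\le b$.

Fix any $\kappa>\kappa_0$. We use the inequality only through the following consequence:
$$\begin{gathered}\text{if } x\in S(v),\ \|x-\bar x\|\le b \text{ and } \|v'\|\le b,\\ \text{then some } x'\in S(v') \text{ satisfies } \|x'-x\|\le\kappa\|v'-v\|.\end{gathered}\tag{2.1}$$

**EXAMPLE 1.** A Lipschitz mapping $g:A\to V$ is a *Lipschitz quotient mapping* [3] if, for some $c>0$, the image of each ball in $A$ of center $x$ and radius $R$ contains the ball of center $g(x)$ and radius $cR$. The equation $g(x)=0$ then satisfies Definition 1 at each solution. Bounded linear surjections are of this type. So is the inverse of a bi-Lipschitz embedding of $V$ into $X$, with $A$ the image.

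**EXAMPLE 2.** Let $\mathbb T$ be the set of finite sequences of positive rationals, including the empty sequence. To compute the distance $d(s,s')$, delete the longest common initial part of $s$ and $s'$ and add all remaining entries of both. Thus $\mathbb T$ is a countable weighted tree.

Following the idea of [4], we show that every separable $V\ne\{0\}$ is a Lipschitz quotient of the completion $\overline{\mathbb T}$. By splitting the positive rationals into countably many dense sets, choose a dense family $(v_q)$ in $V$ with $\|v_q\|=q$. The mapping
$$G(q_1,\dots,q_n)=v_{q_1}+\dots+v_{q_n}$$
is $1$-Lipschitz and extends to $\overline{\mathbb T}$.

Let $u\in\overline{\mathbb T}$, $y\in V$ and $R=\|y-G(u)\|>0$. Take $s\in\mathbb T$ within $R/4$ of $u$. Successive approximation gives $y-G(s)=\sum_i v_{q_i}$ with $\sum_i q_i\le 3R/2$. The sequences $(s,q_1,\dots,q_n)$ converge to a point $u'$ with $G(u')=y$ and $d(u,u')\le2R$, as required.

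We shall use the following standard facts [9, 10]. A Banach space $Z$ is *Asplund* if each of its separable subspaces has a separable dual.

**(F1)** Reflexive spaces and spaces with separable dual are Asplund, and they have equivalent norms that are Frechet differentiable away from the origin.

**(F2)** If $Z$ is Asplund, every nonempty weak\* compact set $C\subseteq Z^*$ has slices $\{\eta\in C:\eta(z)>\max_C z-\alpha\}$, with $z\in Z$ and $\alpha>0$, of arbitrarily small norm diameter.

**(F3)** If $Z$ is Asplund, then so are its linear quotients, $B_{Z^*}$ is weak\* sequentially compact, and every continuous convex function on $Z$ is Frechet differentiable on a dense set.

## 3. GUIDING SETS.

In this section a system satisfying Definition 1 is fixed. The set
$$\Gamma=\{(x,v): x\in S(v),\ \|x-\bar x\|\le b\}$$
is closed in $X\times V$. A *position* is a triple $p=(x,v,t)$ in which $(x,v)\in\Gamma$, $t$ is a positive rational, and
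$$\|x-\bar x\|+\kappa t\le b,\qquad \|v\|+t\le b .$$
For example, $(\bar x,0,t)$ is a position for small rational $t>0$. The velocities available at $p$ form the set
$$D(p)=\{(h,w)\in\kappa B_X\times B_V:(x+th,v+tw)\in\Gamma\}.$$
For $\omega\in B_{V^{**}}$ put
$$E_\omega(p)=\{\eta\in X^{**}:(\eta,\omega)\text{ lies in the weak}^*\text{ closure of }D(p)\}.$$
By (2.1), every $w\in B_V$ occurs in a pair of $D(p)$. The theorems of Goldstine and Alaoglu therefore show that $E_\omega(p)$ is a nonempty weak\* compact subset of $\kappa B_{X^{**}}$.

**DEFINITION 2.** A *guiding set* for $\omega\in B_{V^{**}}$ is a weak\* compact convex set $C\subseteq\kappa B_{X^{**}}$ that meets $E_\omega(p)$ for every position $p$.

Our first result finds a position at which a suitable guiding set leaves almost no choice of velocity.

**PROPOSITION 1.** Suppose $X^*$ is Asplund. Let $\omega\in B_{V^{**}}$ and $\varepsilon>0$. There are a guiding set $C$ for $\omega$, a point $\bar\eta\in C$, a position $p$, and a weak\* continuous affine function $a$ on $X^{**}$ such that

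(i) $\|\eta-\bar\eta\|\le a(\eta)$ for all $\eta\in C$;

(ii) $a(\eta)<2\varepsilon$ for all $\eta\in C\cap E_\omega(p)$.

**PROOF.** The ball $\kappa B_{X^{**}}$ is a guiding set. By compactness, so is the intersection of any chain of guiding sets. Zorn's lemma gives a minimal one, $C$.

By (F2), there are $x^*\in X^*$ and $\alpha>0$ such that $\{\eta\in C:\eta(x^*)>m-\alpha\}$ has diameter at most $\varepsilon$, where $m=\max_Cx^*$. Let $\bar\eta$ attain this maximum, and set
$$a(\eta)=\varepsilon+2\kappa\alpha^{-1}(m-\eta(x^*)).$$
We have $a\ge\varepsilon$ on the slice and $a\ge2\kappa$ on the rest of $C$. This proves (i).

The weak\* compact convex set $\{\eta\in C:a(\eta)\ge2\varepsilon\}$ omits $\bar\eta$. By minimality it misses some $E_\omega(p)$, which proves (ii). ∎

A guiding set controls velocities only in the weak\* topology, while a Lipschitz condition needs control in norm. The next result supplies that control by replacing one step with many short ones. It will be used with $n=1$ and $n=2$.

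**PROPOSITION 2.** Suppose the norm of $X$ is Frechet differentiable away from the origin. For $1\le i\le n$, let $C_i$ be a guiding set for $\omega_i$ and let $p_i=(x_i,v_i,t)$ be a position, with the same $t$ for all $i$. Write $C=\prod C_i$ and $\omega=(\omega_i)$. Let $c\in X$, let $\Lambda\eta=\sum\lambda_i\eta_i$ with real $\lambda_i$, and let $a$ be a weak\* continuous affine function on $(X^{**})^n$ such that
$$\|c+\Lambda\eta\|\le a(\eta)\quad\text{for all }\eta\in C.\tag{3.1}$$
Then there is a net $(h^\gamma,w^\gamma)$ in $X^n\times V^n$, with $(h_i^\gamma,w_i^\gamma)\in D(p_i)$, that converges weak\* to a point $(\eta,\omega)$ satisfying
$$\eta_i\in C_i\cap E_{\omega_i}(p_i)\ \text{ for all } i,\qquad \limsup_\gamma\|c+\Lambda h^\gamma\|\le a(\eta).$$

**PROOF.** Write $a=\beta+\pi$, with $\beta$ real and $\pi$ linear. Fix $\delta>0$ and a weak\* closed convex neighborhood $N$ of zero in the weak\* topology of $(X^{**})^n\times(V^{**})^n$. The set
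$$Q=\big((\kappa B_X)^n\times (B_V)^n\big)\cap\big((C\times\{\omega\})+N\big)$$
is bounded, convex and norm closed. It is nonempty by Goldstine's theorem. The function $\varphi(e)=(\delta^2+\|e\|^2)^{1/2}$ is Frechet differentiable on all of $X$, and $\|\varphi'(e)\|\le1$.

Let $\Sigma$ consist of the triples $(s,z,y)\in[0,t]\times X^n\times V^n$ such that
$$(z,y)\in sQ,\qquad (x_i+z_i,v_i+y_i)\in\Gamma\ \text{ for all }i,$$
$$\varphi(sc+\Lambda z)\le\delta+s(\beta+2\delta)+\pi(z).\tag{3.2}$$
This set is norm closed and contains $(0,0,0)$. Order it by the closed convex pointed cone $\{(s,z,y):s\ge0,\ (z,y)\in sQ\}$.

The distance between two comparable triples is at most a fixed multiple of the difference of their first coordinates. Hence every chain in $\Sigma$ is a Cauchy net, and its limit is an upper bound in $\Sigma$. Let $(s,z,y)$ be a maximal element. We claim that $s=t$.

Suppose $s<t$. Put $e=sc+\Lambda z$ and $\xi=\varphi'(e)$. By Frechet differentiability there is a rational $\sigma\in(0,t-s]$ such that
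$$\varphi(e+\sigma(c+\Lambda h))\le\varphi(e)+\sigma\xi(c+\Lambda h)+\sigma\delta\quad\text{for all }h\in(\kappa B_X)^n.\tag{3.3}$$
Since $\|z_i\|\le\kappa s$ and $\|y_i\|\le s$, each $p_i'=(x_i+z_i,v_i+y_i,\sigma)$ is a position. Choose $\eta_i'\in C_i\cap E_{\omega_i}(p_i')$.

By (3.1) we have $\langle\xi,c+\Lambda\eta'\rangle\le a(\eta')$, and both sides are weak\* continuous in $\eta'$. The definition of $E_{\omega_i}(p_i')$ therefore gives $(h,w)\in Q$ with $(h_i,w_i)\in D(p_i')$ for all $i$ and
$$\xi(c+\Lambda h)\le\beta+\pi(h)+\delta.$$
Together with (3.2) and (3.3), this shows that $(s+\sigma,z+\sigma h,y+\sigma w)\in\Sigma$. That contradicts maximality, so $s=t$.

Now put $(h,w)=(z,y)/t$. Then $(h,w)\in Q$ and $(h_i,w_i)\in D(p_i)$. Also, (3.2) gives
$$\|c+\Lambda h\|\le a(h)+2\delta+\delta/t.$$
Let $\delta$ and $N$ shrink, and take a weak\* convergent subnet of these pairs. Its limit lies in $C\times\{\omega\}$ and has the stated properties. ∎

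**REMARK.** Harder and Wachsmuth [11] use a minimal convex set meeting a given family of sets, together with its strongly exposed points, to combine multipliers for complementarity problems. Choosing steps by the gradient of a distance is familiar from proximal aiming [12], and the maximal element argument is of Brezis-Browder type [13]. Here the two devices are combined: minimality confines the average velocity to a small slice, and aiming turns weak approximation into norm approximation.

## 4. THE RANGE SPACE.

Let $K^{**}$ denote the weak\* closure of $K$ in $V^{**}$. An equivalent renorming of $X$ changes only the constants in Definition 1.

**THEOREM 1.** Suppose $X$ is reflexive and $(A,g,K)$ is a metrically regular Lipschitz system at some point. Then $V-K^{**}$ is norm dense in $V^{**}$. If $K=\{0\}$, then $V$ is reflexive. In particular, a Banach space that is a Lipschitz quotient of a closed subset of a reflexive space is reflexive.

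**PROOF.** Renorm $X$ by (F1). Let $\omega\in B_{V^{**}}$ and $\varepsilon>0$. Take $C$, $\bar\eta$, $a$ and $p=(x,v,t)$ from Proposition 1.

Since $\bar\eta\in X$, Proposition 2 applies with $n=1$, $\lambda_1=1$ and $c=-\bar\eta$. By Proposition 1(ii), a tail of the resulting net $(h^\gamma,w^\gamma)\in D(p)$ satisfies
$$\|h^\gamma-\bar\eta\|\le2\varepsilon,\qquad w^\gamma\to\omega\ \text{ weak}^*.$$

Put $u^\gamma=t^{-1}[g(x+th^\gamma)-v]$. The definition of $D(p)$ gives $u^\gamma-w^\gamma\in K$. Let $u\in V$ be any one of the $u^\gamma$. The Lipschitz condition gives $\|u^\gamma-u\|\le4L\varepsilon$, and therefore
$$u-w^\gamma\in K^{**}+4L\varepsilon B_{V^{**}}.$$
The set on the right is weak\* closed, so it contains $u-\omega$. Thus $\operatorname{dist}(\omega,V-K^{**})\le4L\varepsilon$. Since $\varepsilon$ is arbitrary and $V-K^{**}$ is a cone, density follows.

If $K=\{0\}$, then $V$ is dense and closed in $V^{**}$, so $V=V^{**}$. ∎

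The next result covers inequalities, and mixtures of equations and inequalities, in ordered range spaces.

**COROLLARY 1.** Let $V$ be a Banach lattice with order continuous norm, and let $K\subseteq-V_+$. A metrically regular Lipschitz system $(A,g,K)$ exists on some reflexive space if and only if $V$ is reflexive.

**PROOF.** If $V$ is reflexive, take $A=X=V$ and let $g$ be the identity.

Conversely, let $0\le\omega\in V^{**}$ and $\varepsilon>0$. Elements of $K^{**}$ are negative. Theorem 1, applied to $-\omega$, thus gives $u\in V$ and $e\in V^{**}$ with $\omega\le u+e$ and $\|e\|\le\varepsilon$. Hence
$$0\le\omega-\omega\wedge u^+\le|e|.$$
Order continuity implies that $V$ is an ideal in $V^{**}$ [14, Section 2.4], so $\omega\wedge u^+\in V$. It follows that $\omega\in V$. ∎

**REMARK.** Thus no Lipschitz equation on a closed subset of a reflexive space is metrically regular if its range space is $L^1[0,1]$, $c_0$, $C[0,1]$ or $L^\infty[0,1]$. For the first two spaces the same is true of the inequality $g(x)\le0$. Order continuity cannot be omitted from Corollary 1: the inequality $x\mathbf 1\le0$, with $x$ real, is metrically regular in $L^\infty[0,1]$.

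For the second theorem we steer two paths at once.

**THEOREM 2.** Suppose $X^{**}$ is separable and $(A,g,\{0\})$ is a metrically regular Lipschitz system at some point. Then $V^{**}$ is separable.

**PROOF.** The space $X^*$ is separable and Asplund. Renorm $X$ by (F1) and fix $\varepsilon>0$. To each $\omega\in B_{V^{**}}$ assign data $C,\bar\eta,a$ and $p=(x,v,t)$ from Proposition 1. Here $v=g(x)$.

The number $t$ is rational, and $X$ and $X^{**}$ are separable. We can therefore partition $B_{V^{**}}$ into countably many classes so that any $\omega_1,\omega_2$ in one class have data satisfying
$$t_1=t_2=t,\qquad\|x_1-x_2\|\le\varepsilon t,\qquad\|\bar\eta_1-\bar\eta_2\|\le\varepsilon.$$
For such a pair, Proposition 1(i) gives
$$\|\eta_1-\eta_2\|\le a_1(\eta_1)+a_2(\eta_2)+\varepsilon\quad\text{on }C_1\times C_2.$$
Apply Proposition 2 with $c=0$ and $\Lambda\eta=\eta_1-\eta_2$. By Proposition 1(ii), the resulting net satisfies $\limsup\|h_1^\gamma-h_2^\gamma\|\le5\varepsilon$. Since $w_i^\gamma=t^{-1}[g(x_i+th_i^\gamma)-g(x_i)]$, we have
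$$\|w_1^\gamma-w_2^\gamma\|\le L\|h_1^\gamma-h_2^\gamma\|+2L\varepsilon.$$
Weak\* lower semicontinuity of the norm yields $\|\omega_1-\omega_2\|\le7L\varepsilon$.

Thus, for every $\varepsilon>0$, countably many sets of diameter at most $7L\varepsilon$ cover $B_{V^{**}}$. ∎

For the converse we need a theorem of Stegall [15], in the following form.

**(F4)** Let $Z$ be separable with nonseparable dual. There are nonempty sets $\Delta_\sigma\subseteq B_{Z^*}$ and vectors $z_\sigma\in\frac54B_Z$, indexed by finite binary words, such that $\Delta_\sigma$ is the disjoint union of $\Delta_{\sigma0}$ and $\Delta_{\sigma1}$, and
$$|z^*(z_\sigma)-\mathbf 1_{\Delta_\sigma}(z^*)|<\tfrac14\quad\text{for all }z^*\in\Delta_\emptyset .$$

**THEOREM 3.** For a separable Banach space $X$ the following are equivalent:

(i) $X^{**}$ is not separable;

(ii) $\mathbb T$ embeds bi-Lipschitzly in $X$;

(iii) there is a closed set $A\subseteq X$ of which every separable Banach space is a Lipschitz quotient;

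(iv) some Lipschitz equation on a closed subset of $X$, with range space $\ell^1$, is metrically regular at a point.

**PROOF.** Example 2 shows that (ii) implies (iii), with $A$ the closure of the embedded tree. Example 1 shows that (iii) implies (iv), and Theorem 2 shows that (iv) implies (i).

Assume (i). We first choose vectors $x_\sigma\in\frac54B_X$ indexed by binary words.

*Case 1: $X^*$ is not separable.* Apply (F4) to $Z=X$ and put $x_\sigma=z_\sigma$.

*Case 2: $X^*$ is separable.* Apply (F4) to $Z=X^*$ and choose $\eta_\sigma\in\Delta_\sigma$. Goldstine's theorem gives $x_\sigma\in B_X$ such that $|z_\tau(x_\sigma)-\mathbf 1_{\Delta_\tau}(\eta_\sigma)|<\frac14$ for all words $\tau$ no longer than $\sigma$.

Number the positive rationals by an injection $q\mapsto n(q)$ into the positive integers. For $s=(q_1,\dots,q_k)\in\mathbb T$ define
$$[s]=0^{n(q_1)}1\cdots0^{n(q_k)}1,\qquad F(s)=\sum_{i=1}^kq_i\,x_{[(q_1,\dots,q_i)]}.$$

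Let $s\ne s'$. Let $I$ be the set of initial parts of $s$ that are not initial parts of $s'$, and define $I'$ symmetrically. Let $\lambda$ and $\lambda'$ be the sums of the last entries of the members of $I$ and $I'$. Then $d(s,s')=\lambda+\lambda'$, and we may assume $\lambda\ge\lambda'$. Clearly $\|F(s)-F(s')\|\le\frac54d(s,s')$.

There is $\xi\in\frac54B_{X^*}$ with
$$\xi(x_{[r]})\ge\tfrac34\ \text{ for } r\in I,\qquad \xi(x_{[r]})\le\tfrac14\ \text{ for } r\in I'.$$
In Case 1, take any $\xi\in\Delta_{[s]}$. In Case 2, take $\xi=z_\tau$. Here $\tau$ is empty if $I'$ is empty; otherwise $\tau$ is the initial part of $[s]$ ending at the first digit where $[s]$ and $[s']$ differ. All the words $[r]$ in question are at least as long as $\tau$, and those beginning with $\tau$ are exactly those with $r\in I$.

Consequently
$$\xi(F(s)-F(s'))\ge\tfrac34\lambda-\tfrac14\lambda'\ge\tfrac14d(s,s'),$$
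so $\|F(s)-F(s')\|\ge\frac15d(s,s')$. ∎

**COROLLARY 2.** A Banach space $X$ contains no bi-Lipschitz copy of $\mathbb T$ if and only if both $X$ and $X^*$ are Asplund.

**PROOF.** Since $\mathbb T$ is countable, Theorem 3 shows that it fails to embed exactly when every separable closed subspace $X_0$ has a separable bidual.

Suppose $X$ and $X^*$ are Asplund. Then $X_0^*$ is separable and, as a quotient of $X^*$, Asplund. So $X_0^{**}$ is separable.

Conversely, suppose every such $X_0^{**}$ is separable. Then $X$ is Asplund. Each separable subspace $Z\subseteq X^*$ embeds by restriction in some $X_0^*$. Its dual is thus a quotient of $X_0^{**}$ and is separable. ∎

**REMARK.** Bourgain [16] characterized superreflexivity by binary trees. Baudier, Kalton and Lancien [17] showed that the countably branching tree with unit edges embeds in a separable $X$ whenever the Szlenk index of $X$ or $X^*$ exceeds the first infinite ordinal, and proved the converse for reflexive $X$. Our embedding follows their pattern. Their tree embeds in some reflexive spaces, whereas $\mathbb T$, which has arbitrarily short edges at every vertex, embeds in none.

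## 5. INTERVAL-LIPSCHITZ CONSTRAINTS.

In this section $V$ is a Banach lattice, $A$ is a neighborhood of $\bar x$, and $(A,g,\{0\})$ satisfies Definition 1. By (2.1), for $z$ near $\bar x$ and small $R>0$,
$$g(z)+\kappa^{-1}RB_V\subseteq g(z+RB_X)\subseteq g(z)+LRB_V.\tag{5.1}$$

Following [1], $g$ is *interval-Lipschitz at $z$* if there are neighborhoods $N$ of $z$ and $W$ of $0$, a number $t_0>0$, mappings $m\le M$ from $W$ to $V$, and a remainder $r$, such that
$$t^{-1}[g(x+ty)-g(x)]\in[m(y),M(y)]+r(t,x;y)$$
for $x\in N$, $y\in W$ and $0<t\le t_0$. The remainder must tend to zero, for each fixed $y$, as $t\downarrow0$ and $x\to z$.

By scaling the direction, for each $h\in X$ and $\tau>0$ we obtain $u\in V_+$ such that
$$t^{-1}[g(x+th)-g(x)]\in[-u,u]+\tfrac{\tau}{2}B_V\tag{5.2}$$
for all $x$ sufficiently near $z$ and all sufficiently small $t>0$.

**PROPOSITION 3.** Suppose $X$ is Asplund and $g$ is interval-Lipschitz at every point near $\bar x$. Let $\mu_j\in B_{V^*}$ satisfy $|\mu_j|(u)\to0$ for every $u\in V_+$, and let $\varepsilon>0$. There are indices $j_1<j_2<\cdots$ and functionals $\xi_k\in X^*$ such that, for every finitely supported real sequence $(a_k)$,
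$$\kappa^{-1}\Big\|\sum a_k\mu_{j_k}\Big\|-\varepsilon\max|a_k|\le\Big\|\sum a_k\xi_k\Big\|\le L\Big\|\sum a_k\mu_{j_k}\Big\|+\varepsilon\max|a_k|.\tag{5.3}$$

**PROOF.** An almost maximal directional derivative yields an affine approximation; compare Lindenstrauss and Preiss [18]. We use (5.2) to retain all earlier approximations whenever a new functional is added.

Let $\mathcal Z$ be the set of pairs $(z,h)$ for which every function $t\mapsto\mu_jg(z+th)$ is differentiable at $0$. Put $\varepsilon_k=\varepsilon2^{-k}/5$. We construct decreasing open balls $U_k$ and indices $j_k$, and write
$$\phi_k=(\mu_{j_1}+\dots+\mu_{j_k})\circ g,\qquad P_k(h)=\sup_{x\in U_k}\phi_k^\circ(x;h),$$
where $\phi_k^\circ$ is Clarke's directional derivative. The function $P_k$ is sublinear and $kL$-Lipschitz, and
$$\phi_k(x')-\phi_k(x)\le P_k(x'-x)\quad\text{for }x,x'\in U_k.\tag{5.4}$$

We also choose a point $h_k$ at which $P_k$ has a Frechet derivative $\zeta_k$, and numbers $\rho_k>0$ and $0<\delta_k\le\varepsilon_k\rho_k/2$, with
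$$P_k(h_k+y)\le P_k(h_k)+\zeta_k(y)+\varepsilon_k\rho_k\quad\text{for }\|y\|\le\rho_k.\tag{5.5}$$
Set
$$O_k=\{(z,h)\in\mathcal Z:z\in U_k,\ \phi_k'(z;h)-kL\|h-h_k\|>P_k(h_k)-\delta_k\}.$$
Integration along segments parallel to $h_k$ shows that $P_k(h_k)$ is the supremum of $\phi_k'(z;h_k)$ over $z\in U_k$ with $(z,h_k)\in\mathcal Z$. In particular $O_k\ne\emptyset$. We shall arrange that $O_{k+1}\subseteq O_k$.

Begin with a small ball $U_0$ about $\bar x$, and with $\phi_0=0$, $h_0=0$, $\zeta_0=0$, $\rho_0=1$ and $\delta_0=\varepsilon_0/2$. Given stage $k$, put $\tau=\delta_k/6$ and choose $z_0\in U_k$ with $(z_0,h_k)\in\mathcal Z$ and
$$\phi_k'(z_0;h_k)>P_k(h_k)-\tau.$$
Choose a ball $U_{k+1}\subseteq U_k$ about $z_0$ on which (5.2) holds for $h=h_k$. Then choose the next index so that $|\mu_{j_{k+1}}|(u)\le\tau/2$. The function $\psi=\mu_{j_{k+1}}g$ satisfies
$$|\psi'(z;h)|\le\tau+L\|h-h_k\|\quad\text{for }(z,h)\in\mathcal Z,\ z\in U_{k+1}.$$

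By (F3), we can choose $h_{k+1}$ with $(k+1)L\|h_{k+1}-h_k\|\le\tau$. Choose $\rho_{k+1}$ and $\delta_{k+1}$ as above, with $\delta_{k+1}\le\tau$. We have
$$P_{k+1}(h_{k+1})\ge\phi_{k+1}'(z_0;h_k)-\tau\ge P_k(h_k)-3\tau.$$
Hence, for $(z,h)\in O_{k+1}$,
$$\begin{aligned}\phi_k'(z;h)-kL\|h-h_k\|&\ge\phi_{k+1}'(z;h)-(k+1)L\|h-h_{k+1}\|-2\tau\\&>P_{k+1}(h_{k+1})-3\tau\ \ge\ P_k(h_k)-\delta_k.\end{aligned}$$
Thus $O_{k+1}\subseteq O_k$, and the construction is complete.

If $(z,h)\in O_k$, then for all small $t>0$,
$$\phi_k(z+th_k)-\phi_k(z-th_k)\ge2t(P_k(h_k)-\delta_k).$$
For $\|y\|\le\rho_k$, inequalities (5.4) and (5.5) give
$$\begin{aligned}\phi_k(z+ty)-t\zeta_k(y)&\le\phi_k(z-th_k)+tP_k(h_k)+t\varepsilon_k\rho_k,\\ \phi_k(z+ty)-t\zeta_k(y)&\ge\phi_k(z+th_k)-tP_k(h_k)-t\varepsilon_k\rho_k.\end{aligned}$$
So the oscillation of $\phi_k-\zeta_k$ on $z+RB_X$ is at most $3\varepsilon_kR$ for all small $R$.

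Put $\xi_k=\zeta_k-\zeta_{k-1}$. Given $a_1,\dots,a_n$, take $(z,h)\in O_n$ and write $\mu=\sum a_k\mu_{j_k}$ and $\xi=\sum a_k\xi_k$. For small $R$, the oscillation of $\mu g-\xi$ on $z+RB_X$ is at most
$$3R\sum|a_k|(\varepsilon_k+\varepsilon_{k-1})\le2R\varepsilon\max|a_k|.$$
The oscillation of $\xi$ there is $2R\|\xi\|$. By (5.1), that of $\mu g$ lies between $2R\|\mu\|/\kappa$ and $2RL\|\mu\|$. This proves (5.3). ∎

**THEOREM 4.** Let $X$ be Asplund and let $V$ be $c_0$ or $\ell^p$, $1<p<\infty$. Suppose the equation $g(x)=0$ satisfies Definition 1 with $A$ a neighborhood of $\bar x$, and $g$ is interval-Lipschitz at every point near $\bar x$. Then, for $0<\varepsilon<\kappa^{-1}$, there is a linear surjection $T:X\to V$ with
$$(\kappa^{-1}-\varepsilon)\|\mu\|\le\|T^*\mu\|\le(L+\varepsilon)\|\mu\|\quad\text{for all }\mu\in V^*.$$

**PROOF.** Apply Proposition 3 to the coordinate functionals. For $\ell^p$, put $Tx=(\xi_k(x))_k$.

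For $c_0$, use (F3) to pass to a weak\* convergent subsequence of $(\xi_k)$, and put
$$Tx=\tfrac12\big(\xi_{2k}(x)-\xi_{2k-1}(x)\big)_k\in c_0.$$
In both cases (5.3) gives the estimates, and the lower estimate implies that $T$ is onto. ∎

For $L^1$-spaces no assumption on $X$ is needed, provided the remainder vanishes.

**PROPOSITION 4.** Let $V$ be a separable infinite-dimensional $L^1$-space. If the metrically regular mapping $g$ is interval-Lipschitz at $\bar x$ with $r\equiv0$, then $V$ is a linear quotient of $X$.

**PROOF.** Take pairwise disjoint sets of positive measure, and let $\mu_n$ be integration over the $n$th set. On a small open ball $U$ about $\bar x$, put $P_n(h)=\sup_{x\in U}(\mu_ng)^\circ(x;h)$. For each $h$ there is $u_h\in V_+$ with $P_n(\pm h)\le\mu_n(u_h)$ for all $n$.

By (5.1), $\sup_{B_X}P_n\ge1/\kappa$. The Hahn-Banach theorem gives $\xi_n\in X^*$ with $\xi_n\le P_n$ and $\|\xi_n\|\ge1/(2\kappa)$. Thus $\sum|\xi_n(h)|\le\|u_h\|$ for every $h$, although $\sum\xi_n$ does not converge in norm.

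By the Bessaga-Pełczyński theorems [10, Chapter V], $X$ has a complemented subspace isomorphic to $\ell^1$. Every separable Banach space is therefore a linear quotient of $X$. ∎

**REMARK.** The order hypothesis in Proposition 4 is essential, as the Lipschitz quotient mapping from $C[0,1]$ onto $\ell^1$ in [4] shows.

## 6. SUMMARY.

A metrically regular Lipschitz equation transfers reflexivity, and separability of the bidual, from the decision space to the range space. Neither statement requires differentiability or any assumption on the constraint set beyond closedness. On a separable space with nonseparable bidual, a suitable closed constraint set permits every separable range. For interval-Lipschitz equations on a full neighborhood, we obtained linear surjections under the hypotheses of Theorem 4 and Proposition 4. We have not decided whether every Lipschitz quotient of a separable reflexive space is a linear quotient, or whether the order hypothesis can be removed from Theorem 4.

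## REFERENCES

1. REILAND, T. W. "Nonsmooth Analysis and Optimization on Partially Ordered Vector Spaces," *Internat. J. Math. & Math. Sci.* 15, (1992) 65-82.
2. IOFFE, A. D. *Variational Analysis of Regular Mappings*, Springer, Cham, (2017).
3. BATES, S., JOHNSON, W. B., LINDENSTRAUSS, J., PREISS, D. and SCHECHTMAN, G. "Affine Approximation of Lipschitz Functions and Nonlinear Quotients," *Geom. Funct. Anal.* 9, (1999) 1092-1127.
4. JOHNSON, W. B., LINDENSTRAUSS, J., PREISS, D. and SCHECHTMAN, G. "Lipschitz Quotients from Metric Trees and from Banach Spaces Containing $\ell_1$," *J. Funct. Anal.* 194, (2002) 332-346.
5. OPENAI. "Lipschitz Equivalent Separable Banach Spaces Need Not Be Linearly Isomorphic," preprint, github.com/openai/math, (2026).
6. HEINRICH, S. and MANKIEWICZ, P. "Applications of Ultrapowers to the Uniform and Lipschitz Classification of Banach Spaces," *Studia Math.* 73, (1982) 225-251.
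7. DILWORTH, S. J., KUTZAROVA, D. and RANDRIANARIVONY, N. L. "The Transfer of Property $(\beta)$ of Rolewicz by a Uniform Quotient Map," *Trans. Amer. Math. Soc.* 368, (2016) 6253-6270.
8. RIBE, M. "Existence of Separable Uniformly Homeomorphic Nonisomorphic Banach Spaces," *Israel J. Math.* 48, (1984) 139-147.
9. DEVILLE, R., GODEFROY, G. and ZIZLER, V. *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, (1993).
10. DIESTEL, J. *Sequences and Series in Banach Spaces*, Springer, New York, (1984).
11. HARDER, F. and WACHSMUTH, G. "M-Stationarity for a Class of MPCCs in Lebesgue Spaces," arXiv:2110.11693, (2021).
12. CLARKE, F. H., LEDYAEV, Yu. S., STERN, R. J. and WOLENSKI, P. R. *Nonsmooth Analysis and Control Theory*, Springer, New York, (1998).
13. BREZIS, H. and BROWDER, F. E. "A General Principle on Ordered Sets in Nonlinear Functional Analysis," *Adv. Math.* 21, (1976) 355-364.
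14. MEYER-NIEBERG, P. *Banach Lattices*, Springer, Berlin, (1991).
15. STEGALL, C. "The Radon-Nikodym Property in Conjugate Banach Spaces," *Trans. Amer. Math. Soc.* 206, (1975) 213-223.
16. BOURGAIN, J. "The Metrical Interpretation of Superreflexivity in Banach Spaces," *Israel J. Math.* 56, (1986) 222-230.
17. BAUDIER, F., KALTON, N. J. and LANCIEN, G. "A New Metric Invariant for Banach Spaces," *Studia Math.* 199, (2010) 73-94.
18. LINDENSTRAUSS, J. and PREISS, D. "A New Proof of Fréchet Differentiability of Lipschitz Functions," *J. Eur. Math. Soc.* 2, (2000) 199-216.
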